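\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\CAT}{\textup{CAT}}
\newcommand{\Gz}{\mathit{\Gamma}_0}
\newcommand{\slope}{\lvert\partial f\rvert}
\DeclareMathOperator*{\Argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks
\title[A sharp step size criterion]
{A sharp step size criterion for the proximal point algorithm
without global curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We prove that the proximal point algorithm with step sizes $\lambda_n$
converges to a minimizer, on every complete Riemannian manifold and for
every proper lower semicontinuous convex function that has one, if and only
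if the sequence $\lambda_n/(\lambda_1+\dots+\lambda_n)$ is square summable
but not summable. The same condition suffices in all locally compact
complete geodesic spaces whose curvature is locally bounded above. In these
spaces we also give a sufficient condition for the convergence of a
Mann-type variant started in the domain of the function.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

This paper determines the step sizes for which the proximal point algorithm
converges when no global restriction is placed on the curvature or the
diameter of the underlying space. They form a strictly smaller class than
the step sizes that work in Hilbert spaces.

Let $f$ be a proper lower semicontinuous convex function of a geodesic space
$X$ into $\left]-\infty,\infty\right]$. For $\lambda>0$, the classical
resolvent is the set-valued mapping
\[
 J_{\lambda f}x=\Argmin_{y\in X}\Bigl\{f(y)+\frac1{2\lambda}d(y,x)^2\Bigr\}.
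\]
Given positive numbers $\lambda_n$, the proximal point algorithm of
Martinet~\cite{Mar} and Rockafellar~\cite{Ro} starts from $x_1\in X$ and
selects
\begin{equation}\label{eq:ppa}
 x_{n+1}\in J_{\lambda_n f}x_n\quad(n=1,2,\dots).
\end{equation}
Suppose that $f$ has a minimizer and that $\sum_n\lambda_n=\infty$.
Br\'ezis and Lions~\cite{BL} proved weak convergence to a minimizer in
Hilbert spaces. Ferreira and Oliveira~\cite{FO} proved convergence on
Hadamard manifolds, and Ba\v c\'ak~\cite{Ba} proved $\Delta$-convergence in
Hadamard spaces.

When positive curvature is allowed, the corresponding theorems restrict the
size of the space. Ohta and P\'alfia~\cite{OP1} treated complete $\CAT(1)$
spaces of diameter less than $\pi/2$. Kimura and Kohsaka~\cite{KK1} and
Esp\'\i nola and Nicolae~\cite{EN} treated admissible complete $\CAT(1)$
spaces, in which all distances are less than $\pi/2$, using the resolvent
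\begin{equation}\label{eq:R}
 R_{\lambda f}x=\Argmin_{y\in X,\ d(y,x)<\pi/2}
 \Bigl\{f(y)+\frac1\lambda\tan d(y,x)\sin d(y,x)\Bigr\}.
\end{equation}
Our starting point is the following result on a Mann-type variant.

\begin{theorem}[{\cite[Theorem~4.1(ii)]{KK2}}]\label{thm:KK}
Let $X$ be an admissible complete $\CAT(1)$ space and $f$ a proper lower
semicontinuous convex function on $X$ with a minimizer. Let $\alpha_n\ge0$
and $\lambda_n>0$ satisfy $\sup_n\alpha_n<1$ and
$\sum_n(1-\alpha_n)\lambda_n=\infty$. Then every sequence satisfying
\begin{equation}\label{eq:KK}
 x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)R_{\lambda_nf}x_n\quad(n=1,2,\dots)
\end{equation}
is $\Delta$-convergent to a minimizer of $f$.
\end{theorem}

The paper~\cite{KK2} closes by noting that it yields no result for the
classical resolvent. For that resolvent, Mart\'\i nez-Rubio, Roux, and
Pokutta~\cite{MRP} later obtained rates on uniquely geodesic manifolds with
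two-sided curvature bounds. Bento, Cruz Neto, and Oliveira~\cite{BCO} worked
on general Riemannian manifolds, assuming a Kurdyka--\L ojasiewicz
inequality. In Wasserstein spaces, Naldi and Savar\'e~\cite{NS} proved weak
convergence for functions that are convex along generalized geodesics.

The convergence proofs for convex functions cited above depend on the fact
that a proximal step does not increase the distance to a minimizer. We shall
see that this fails on general complete manifolds, to the extent that the
iterates may escape to infinity. Whether this can happen is decided by the
condition
\begin{equation}\label{eq:cond}
 \sum_{n=1}^\infty\frac{\lambda_n}{\lambda_1+\dots+\lambda_n}=\infty
 \quad\textrm{and}\quad
 \sum_{n=1}^\infty\Bigl(\frac{\lambda_n}{\lambda_1+\dots+\lambda_n}\Bigr)^2
 <\infty,
\end{equation}
whose first half is equivalent to $\sum_n\lambda_n=\infty$.

Our main result, Theorem~\ref{thm:main}, has two directions.
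If~\eqref{eq:cond} holds and $f$ has a minimizer, then~\eqref{eq:ppa}
converges to a minimizer in every locally compact complete geodesic space
whose curvature is locally bounded above. This includes all complete
Riemannian manifolds. If~\eqref{eq:cond} fails, then this conclusion is false
for some Lipschitz convex function on a complete smooth surface. For example,
bounded sequences with infinite sum and the sequences $n^q$ with $q\ge-1$
satisfy~\eqref{eq:cond}. For $\gamma>0$, the sequence $\exp(n^\gamma)$
satisfies it exactly when $\gamma<1/2$. In particular, doubling the step size
at each iteration can destroy convergence.

We prove sufficiency by comparing the iterates with the gradient flow of $f$.
In Hilbert spaces this idea is due to Passty~\cite{Pa} and
G\"uler~\cite{Gu}. Muratori and Savar\'e~\cite{MS} showed that the error of
one proximal step can be estimated without any curvature bound, and they
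deduced error bounds on finite time intervals. We show that
under~\eqref{eq:cond} these errors are summable over the whole sequence. To
prove necessity, we construct a surface on which errors of the largest
possible order all point in the same direction.

Section~\ref{sec:pre} fixes the terminology, and Section~\ref{sec:res}
contains three lemmas on resolvents and gradient flows. In
Section~\ref{sec:conv} we prove convergence theorems for~\eqref{eq:ppa} and
for its Mann-type variant. Section~\ref{sec:div} contains the construction of
divergent sequences. In Section~\ref{sec:cor} we deduce the main result and
give applications to~\eqref{eq:KK} without admissibility and to Wasserstein
spaces.

\section{Preliminaries}
\label{sec:pre}

We write $\N$ for the set of positive integers. We use the Abel--Dini theorem
in the following form: if $a_n>0$ and $A_n=a_1+\dots+a_n$, then
$\sum_na_n/A_n^2<\infty$, while $\sum_na_n/A_n=\infty$ if and only if
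$A_n\to\infty$. We also use an elementary lemma.

\begin{lemma}\label{lem:seq}
Let $a_n$, $b_n$, and $\theta_n$ be nonnegative numbers such that
$b_n\le a_n$, $\Theta=\sum_n\theta_n^2<\infty$, and
$a_{n+1}\le(a_n^2-b_n^2)^{1/2}+\theta_nb_n$ for all $n\in\N$. Then
$\sup_na_n^2\le e^\Theta a_1^2$ and $\sum_nb_n^2<\infty$.
\end{lemma}

\begin{proof}
The Cauchy--Schwarz inequality gives $a_{n+1}^2\le(1+\theta_n^2)a_n^2$, which
proves the first assertion. It also gives
$a_{n+1}^2\le(1+2\theta_n^2)(a_n^2-b_n^2/2)$. Hence
$b_n^2/2\le a_n^2-a_{n+1}^2+2\theta_n^2a_n^2$, and summation proves the
second.
\end{proof}

A geodesic is a distance minimizing path of constant speed. A metric space
$X$ is geodesic if any two points are joined by a geodesic. In a locally
compact complete geodesic space, bounded closed sets are compact. We say that
the curvature of $X$ is \emph{locally bounded above} if each point has a
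neighborhood that is a $\CAT(\kappa)$ space for some $\kappa$ depending on
the point. Every Riemannian manifold has this property. All manifolds in this
paper are smooth, connected, and finite dimensional. We refer to~\cite{BH}
for these facts.

For $f\colon X\to\left]-\infty,\infty\right]$, put
$\dom f=\{x:f(x)<\infty\}$. We call $f$ convex if any two points
$x,y\in\dom f$ are joined by at least one geodesic along which $f$ is convex.
The symbol $\alpha x\oplus(1-\alpha)y$ denotes the point at distance
$(1-\alpha)d(x,y)$ from $x$ on such a geodesic. The set of proper lower
semicontinuous convex functions on $X$ is denoted by $\Gz(X)$.

Let $f\in\Gz(X)$ and $o\in\dom f$. There is $\rho>0$ such that $f\ge f(o)-1$
on the closed ball of radius $\rho$ about $o$. Convexity then implies
\begin{equation}\label{eq:lower}
 f(y)\ge f(o)-1-d(o,y)/\rho\quad(y\in X).
\end{equation}
Consequently, $J_{\lambda f}x$ is never empty if $X$ is a locally compact
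complete geodesic space. The slope $\slope(x)$ at $x\in\dom f$ is the least
$g\in[0,\infty]$ such that $f(x)-f(y)\le g\,d(x,y)$ for all $y\ne x$.

We say that $f$ \emph{has a gradient flow} if for each $x\in\dom f$ there is
a continuous curve $t\mapsto S_tx$ of $\left[0,\infty\right[$ into $\dom f$
such that $S_0x=x$ and
\begin{equation}\label{eq:EVI}
 \frac12\frac{d^+}{dt}d(S_tx,y)^2\le f(y)-f(S_tx)\quad(t>0,\ y\in\dom f),
\end{equation}
where $d^+/dt$ is the upper right derivative. The following properties hold
in any metric space.

\begin{lemma}[{\cite[Section~3.1 and Theorem~3.5]{MS}}]\label{lem:MS}
If $f\in\Gz(X)$ has a gradient flow, then $\{S_t\}$ is a semigroup of
nonexpansive mappings of $\dom f$. For $x,y\in\dom f$, the function
$t\mapsto\slope(S_tx)$ is nonincreasing on $\left]0,\infty\right[$, and
\begin{gather*}
 d(S_tx,y)^2\le d(x,y)^2+2\int_0^t\bigl(f(y)-f(S_rx)\bigr)\,dr,\\
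 f(x)-f(S_tx)=\int_0^t\slope(S_rx)^2\,dr,\qquad
 d(x,S_tx)\le\int_0^t\slope(S_rx)\,dr
\end{gather*}
for all $t>0$.
\end{lemma}

Put $V_t(x)=\bigl(f(x)-f(S_tx)\bigr)/t$. By Lemma~\ref{lem:MS}, $V_t(x)$ is
nonincreasing in $t$, and
\begin{equation}\label{eq:V}
 \slope(S_tx)^2\le V_t(x),\qquad d(x,S_tx)^2\le t^2V_t(x).
\end{equation}
Suppose that $\slope(x)\le g<\infty$. Then $tV_t(x)\le g\,d(x,S_tx)$, so
$V_t(x)\le g^2$ by~\eqref{eq:V}. In particular, $S_t$ fixes every minimizer.
Inserting $f(S_rx)\ge f(x)-rg^2$ into Lemma~\ref{lem:MS}, we obtain
\begin{equation}\label{eq:onestep}
 d(S_tx,y)^2\le d(x,y)^2+2t\bigl(f(y)-f(x)\bigr)+t^2g^2\quad(y\in\dom f).
\end{equation}
An estimate of this kind underlies the error bounds in~\cite[Section~5]{MS}.

\section{Resolvents and gradient flows of convex functions}
\label{sec:res}

The first lemma of this section is standard; compare~\cite[Section~5]{MS}.

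\begin{lemma}\label{lem:res}
Let $X$ be a geodesic space, $f\in\Gz(X)$, $x\in X$, and
$z\in J_{\lambda f}x$. Then
\[
 \slope(z)\le\frac{d(x,z)}\lambda\quad\textrm{and}\quad
 f(z)+\frac{d(x,z)^2}\lambda\le f(x).
\]
\end{lemma}

\begin{proof}
For $y\in\dom f$ and $0<t<1$, put $z_t=ty\oplus(1-t)z$. Convexity and the
minimality of $z$ give
\[
 2\lambda t\bigl(f(z)-f(y)\bigr)\le d(x,z_t)^2-d(x,z)^2.
\]
Using $d(x,z_t)\le d(x,z)+td(z,y)$, dividing by $t$, and letting
$t\downarrow0$, we obtain the first inequality. The second is trivial if
$f(x)=\infty$. Otherwise we take $y=x$ and use $d(x,z_t)=(1-t)d(x,z)$.
\end{proof}

The existence of gradient flows under upper curvature bounds is known in
several forms; see~\cite{GN,Ly,May,OP2}. We include a proof of the local form
needed here. Its use of the symmetry of the first variation is taken from
Ohta and P\'alfia~\cite{OP2}.

\begin{lemma}\label{lem:flow}
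If $X$ is a complete geodesic space whose curvature is locally bounded above,
then every $f\in\Gz(X)$ has a gradient flow.
\end{lemma}

\begin{proof}
Let $o\in\dom f$. Choose $\kappa>0$ and a closed ball $B$ about $o$ of radius
$\rho<\pi/(8\sqrt\kappa)$ such that $B$ is a $\CAT(\kappa)$ space, $B$
contains every geodesic between two of its points, and $f\ge f(o)-1$ on $B$.
For $x\in B$ and $h>0$, the function $f+d(\cdot,x)^2/(2h)$ is strongly convex
on $B$, so it has a unique minimizer $z$ in $B$;
see~\cite[Lemma~4.2]{OP1}.

Let $y\in B\cap\dom f$. By the first variation
formula~\cite[Corollary~II.3.6]{BH}, the right derivative of
$d(x,ty\oplus(1-t)z)^2$ at $t=0$ equals $-2d(z,x)d(z,y)\cos\angle_z(x,y)$,
read as zero if $z\in\{x,y\}$. This expression is symmetric in $x$ and $y$.
By the convexity of $d(y,\cdot)^2$ on the geodesic from $z$ to $x$, it is
therefore at most $d(x,y)^2-d(z,y)^2$. The minimality of $z$ now gives
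\begin{equation}\label{eq:dEVI}
 d(z,y)^2-d(x,y)^2\le2h\bigl(f(y)-f(z)\bigr).
\end{equation}

Let $a^h_0=o,a^h_1,a^h_2,\dots$ be obtained by iterating $x\mapsto z$. The
values of $f$ along this sequence are nonincreasing, and
$\sum_kd(a^h_k,a^h_{k+1})^2\le2h$. Hence $d(a^h_k,a^h_m)^2\le2h|k-m|$.
By~\eqref{eq:dEVI},
\begin{align*}
 d(a^{2h}_k,a^h_{2k+2})^2-d(a^{2h}_k,a^h_{2k})^2
 &\le4h\bigl(f(a^{2h}_k)-f(a^h_{2k+2})\bigr),\\
 d(a^{2h}_{k+1},a^h_{2k+2})^2-d(a^{2h}_k,a^h_{2k+2})^2
 &\le4h\bigl(f(a^h_{2k+2})-f(a^{2h}_{k+1})\bigr).
\end{align*}
Summation yields $d(a^{2h}_k,a^h_{2k})^2\le4h$. Thus the curves
$t\mapsto a^h_{\lceil t/h\rceil}$ converge uniformly, as $h=2^{-j}\to0$, to a
curve $u$ with $u(0)=o$, $f\circ u\le f(o)$, and
$d(u(s),u(t))^2\le2|t-s|$. From~\eqref{eq:dEVI} and Fatou's lemma we get
\[
 d(u(t),y)^2-d(u(s),y)^2\le2\int_s^t\bigl(f(y)-f(u(r))\bigr)\,dr\quad(s<t).
\]
Since $f\circ u$ is lower semicontinuous, $u$ satisfies~\eqref{eq:EVI} for
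all $t\ge0$ and $y\in B\cap\dom f$.

Now let $t<\rho^2/2$, so that $u(t)$ is interior to $B$, and let $y\in\dom f$
be arbitrary. For small $\theta>0$, the point
$y'=\theta y\oplus(1-\theta)u(t)$ lies in $B$. We have
\[
 d(w,y)^2\le\frac{d(w,y')^2}\theta+\frac{d(y',y)^2}{1-\theta}\quad(w\in X),
\]
with equality at $w=u(t)$. Since
$f(y')-f(u(t))\le\theta\bigl(f(y)-f(u(t))\bigr)$, the
inequality~\eqref{eq:EVI} for $y'$ at time $t$ implies the same inequality
for $y$.

We have obtained a solution on a short time interval. Extend it to a maximal
solution on $\left[0,T\right[$ satisfying $f\circ u\le f(o)$, and suppose
that $T<\infty$. By~\eqref{eq:lower} and~\eqref{eq:EVI} with $y=o$, the curve
is bounded, and so $m=\inf f\circ u$ is finite. Taking $y=u(s)$
in~\eqref{eq:EVI}, we get $d(u(s),u(t))^2\le2(t-s)(f(o)-m)$ for $s<t<T$.
Hence $u$ has a limit in $\dom f$ at $T$. Repeating the construction from
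this limit contradicts maximality.
\end{proof}

The next lemma is the basis of both of our convergence theorems.

\begin{lemma}\label{lem:key}
Let $X$ be a geodesic space, and let $f\in\Gz(X)$ have a gradient flow and a
minimizer $p$. Let $0<\tau_n\le k_n$ and $\sigma_n=\tau_1+\dots+\tau_n$
satisfy
\[
 \sigma_n\to\infty,\qquad\frac{k_n}{\sigma_n}\to0,\qquad
 \sum_{n=1}^\infty\frac{\tau_nk_n}{\sigma_n^2}<\infty.
\]
Suppose that $u_n,v_n\in\dom f$ and $g_n\in\left[0,\infty\right[$ are such
that, for every $n\in\N$, we have $\slope(u_n)\le g_n$,
$u_{n+1}\in\{S_tv_n:t\ge0\}$, and
\begin{equation}\label{eq:descent}
 f(v_n)+\frac{d(u_n,v_n)^2}{2\tau_n}+\frac{\tau_n}2g_n^2
 \le f(u_n)+\frac{k_n}2\bigl(g_n^2-g_{n+1}^2\bigr).
\end{equation}
Then $\sum_nd(S_{\tau_n}u_n,v_n)<\infty$, the sequence $\{d(u_n,p)\}$
converges, and $\sigma_ng_n\to0$. Moreover,
\begin{equation}\label{eq:bound}
 d(u_n,p)+(1+\sigma_n)g_n\le C\bigl(d(u_1,p)+g_1\bigr)\quad(n\in\N),
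\end{equation}
where $C$ depends only on $\{\tau_n\}$ and $\{k_n\}$.
\end{lemma}

\begin{proof}
We may assume that $f(p)=0$. Put $w_n=g_n^2-g_{n+1}^2$ and
$e_n=d(S_{\tau_n}u_n,v_n)$. By~\eqref{eq:onestep} and~\eqref{eq:descent},
\begin{equation}\label{eq:error}
 e_n^2\le\tau_nk_nw_n.
\end{equation}
In particular, $w_n\ge0$. Choose $T_0\ge1$ so large that $T_n=T_0+\sigma_n$
satisfies $8k_n\le T_n$ for all $n\in\N$. Define
\begin{align*}
 E_n&=d(u_n,p)^2+2T_{n-1}f(u_n)+\tfrac14T_{n-1}^2g_n^2,\\
 E_n'&=d(S_{\tau_n}u_n,p)^2+2T_nf(u_{n+1})+\tfrac14T_n^2g_{n+1}^2.
\end{align*}
Using~\eqref{eq:onestep}, \eqref{eq:descent}, and $f(u_{n+1})\le f(v_n)$, we
estimate the three terms of $E_n'$:
\begin{align*}
 d(S_{\tau_n}u_n,p)^2&\le d(u_n,p)^2-2\tau_nf(u_n)+\tau_n^2g_n^2,\\
 2T_nf(u_{n+1})&\le2T_nf(u_n)-T_n\tau_ng_n^2+T_nk_nw_n,\\
 \tfrac14T_n^2g_{n+1}^2
 &\le\tfrac14T_{n-1}^2g_n^2+\tfrac12T_n\tau_ng_n^2-\tfrac14T_n^2w_n.
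\end{align*}
Since $\tau_n\le k_n\le T_n/8$, addition gives $E_n'\le E_n-b_n^2$, where
$b_n=T_n\sqrt{w_n/8}$. Also,
\begin{equation}\label{eq:fejer}
 d(u_{n+1},p)\le d(v_n,p)\le d(S_{\tau_n}u_n,p)+e_n\le d(u_n,p)+e_n.
\end{equation}
Put $\theta_n=\sqrt{8\tau_nk_n}/T_n$. Then $\sum_n\theta_n^2<\infty$, and
$e_n\le\theta_nb_n$ by~\eqref{eq:error}. Hence
\[
 \sqrt{E_{n+1}}\le\sqrt{E_n'}+e_n\le\sqrt{E_n-b_n^2}+\theta_nb_n.
\]

Lemma~\ref{lem:seq} now applies. Since $f(u_1)\le g_1d(u_1,p)$, we have
$\sqrt{E_1}\le d(u_1,p)+T_0g_1$. Together with $T_n\le\frac87T_{n-1}$, this
gives~\eqref{eq:bound}, and hence $g_n\to0$. The same lemma gives
$\sum_nb_n^2<\infty$. Therefore $\sum_ne_n<\infty$, and $\{d(u_n,p)\}$
converges by~\eqref{eq:fejer}. Finally,
\[
 T_n^2g_n^2=T_n^2\sum_{l\ge n}w_l\le8\sum_{l\ge n}b_l^2\to0.\qedhere
\]
\end{proof}

\section{Convergent proximal-type algorithms}
\label{sec:conv}

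The two theorems of this section involve no curvature assumption. By
Lemma~\ref{lem:flow}, their hypothesis on the gradient flow holds
automatically when the curvature is locally bounded above.

\begin{theorem}\label{thm:ppa}
Let $X$ be a complete geodesic space, and let $f\in\Gz(X)$ have a gradient
flow. Let $\{\lambda_n\}$ be positive numbers satisfying~\eqref{eq:cond},
put $\sigma_n=\lambda_1+\dots+\lambda_n$, and let $\{x_n\}$
satisfy~\eqref{eq:ppa}.
\begin{enumerate}
\item[(i)] If $p\in\Argmin_Xf$, then $\{d(x_n,p)\}$ converges,
\[
 \sum_{n=2}^\infty d(x_{n+1},S_{\lambda_n}x_n)<\infty,
 \quad\textrm{and}\quad\sigma_n\bigl(f(x_n)-f(p)\bigr)\to0.
\]
Moreover, there is $C$ depending only on $\{\lambda_n\}$ such that
\[
 d(x_n,p)\le Cd(x_1,p),\qquad
 f(x_n)-f(p)\le\frac{C^2d(x_1,p)^2}{\sigma_n}\qquad(n\ge2).
\]
\item[(ii)] If $X$ is locally compact, then $\{x_n\}$ is bounded if and only
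if $f$ has a minimizer. In that case $\{x_n\}$ converges to a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
For $n\ge2$, put $g_n=d(x_{n-1},x_n)/\lambda_{n-1}$. Lemma~\ref{lem:res}
gives
\begin{equation}\label{eq:ppa-a}
 \slope(x_n)\le g_n,\qquad f(x_{n+1})+\lambda_ng_{n+1}^2\le f(x_n)<\infty.
\end{equation}

To prove~(i), take $u_n=x_n$, $v_n=x_{n+1}$, and $\tau_n=k_n=\lambda_n$ for
$n\ge2$. With these choices, \eqref{eq:descent} is exactly the second
inequality in~\eqref{eq:ppa-a}. Since $\sigma_n\to\infty$, omitting
$\lambda_1$ does not affect the hypotheses of Lemma~\ref{lem:key}, so we may
apply that lemma starting from $n=2$. Comparing $x_2$ with $p$ in the
definition of $J_{\lambda_1f}x_1$, we find $d(x_1,x_2)\le d(x_1,p)$. Hence
$d(x_2,p)+g_2\le(2+1/\lambda_1)d(x_1,p)$. All the assertions now follow from
Lemma~\ref{lem:key} and the inequality $f(x_n)-f(p)\le g_nd(x_n,p)$.

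To prove~(ii), suppose first that $\{x_n\}$ is bounded. Then $\{f(x_n)\}$ is
bounded below by~\eqref{eq:lower}, so $\sum_n\lambda_ng_{n+1}^2<\infty$.
Along a subsequence we therefore have $g_n\to0$ and $x_n\to q$ for some
$q\in X$. Since $f(x_n)\le f(y)+g_nd(x_n,y)$ for all $y\in X$, the point $q$
is a minimizer.

Conversely, suppose that $f$ has a minimizer. By~(i), $\{x_n\}$ is bounded
and $f(x_n)\to\min f$. Hence $\{x_n\}$ has a cluster point $q$, which is a
minimizer. The sequence $\{d(x_n,q)\}$ converges by~(i), so its limit is
zero.
\end{proof}

For the Mann-type variant, Lemma~\ref{lem:res} gives no bound on the slopes
at the iterates. We therefore apply Lemma~\ref{lem:key} to their images under
the flow.

\begin{theorem}\label{thm:mann}
Let $X$ and $f$ be as in Theorem~\ref{thm:ppa}. Given
$\alpha_n\in\left[0,1\right[$ and $\lambda_n>0$, put
$\tau_n=(1-\alpha_n)\lambda_n$, $\sigma_n=\tau_1+\dots+\tau_n$, and
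$\Lambda_n=\max_{l\le n}\lambda_l$. Suppose that
\begin{equation}\label{eq:cond-mann}
 \sum_{n=1}^\infty\tau_n=\infty\quad\textrm{and}\quad
 \sum_{n=1}^\infty\frac{\tau_n\Lambda_n}{\sigma_n^2}<\infty.
\end{equation}
Let $x_1\in\dom f$, $z_n\in J_{\lambda_nf}x_n$, and
$x_{n+1}=\alpha_nx_n\oplus(1-\alpha_n)z_n$ for all $n\in\N$.
\begin{enumerate}
\item[(i)] If $p\in\Argmin_Xf$, then $\{d(x_n,p)\}$ converges,
$\sigma_n\bigl(f(x_n)-f(p)\bigr)\to0$, and $d(x_n,z_n)\to0$.
\item[(ii)] If $X$ is locally compact, then $\{z_n\}$ is bounded if and only
if $f$ has a minimizer. In that case $\{x_n\}$ and $\{z_n\}$ converge to the
same minimizer.
\end{enumerate}
\end{theorem}

The second half of~\eqref{eq:cond-mann} is automatic if $\{\lambda_n\}$ is
bounded. If $\alpha_n=0$ and $\{\lambda_n\}$ is nondecreasing,
then~\eqref{eq:cond-mann} is equivalent to~\eqref{eq:cond}.

\begin{proof}
Since $\tau_n\le\Lambda_n$, we have $\tau_n/\sigma_n\to0$, and so
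$\sigma_l\le2\sigma_{l-1}$ for large $l$. Thus, for large $n$,
\begin{equation}\label{eq:Lambda}
 \frac{\Lambda_n}{\sigma_n}
 =\Lambda_n\sum_{l>n}\frac{\tau_l}{\sigma_{l-1}\sigma_l}
 \le2\sum_{l>n}\frac{\tau_l\Lambda_l}{\sigma_l^2}\to0.
\end{equation}
Define
\[
 u_n=S_{\Lambda_n}x_n,\qquad v_n=S_{\Lambda_n}x_{n+1},\qquad
 g_n=V_{\Lambda_n}(x_n)^{1/2}.
\]
Then $u_{n+1}=S_{\Lambda_{n+1}-\Lambda_n}v_n$, and $\slope(u_n)\le g_n$
by~\eqref{eq:V}. Comparing $z_n$ with $S_{\lambda_n}x_n$ in the definition of
the resolvent and using~\eqref{eq:V}, we get
\[
 f(z_n)+\frac{d(x_n,z_n)^2}{2\lambda_n}
 \le f(x_n)-\frac{\lambda_n}2V_{\lambda_n}(x_n)
 \le f(x_n)-\frac{\lambda_n}2g_n^2.
\]
By convexity and $d(x_n,x_{n+1})=(1-\alpha_n)d(x_n,z_n)$, it follows that
\[
 f(x_{n+1})+\frac{d(x_n,x_{n+1})^2}{2\tau_n}+\frac{\tau_n}2g_n^2\le f(x_n).
\]
On the other hand, $d(u_n,v_n)\le d(x_n,x_{n+1})$, and the monotonicity of
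$V_t$ gives
\[
 f(u_n)=f(x_n)-\Lambda_ng_n^2,\qquad
 f(v_n)\le f(x_{n+1})-\Lambda_ng_{n+1}^2.
\]
Hence~\eqref{eq:descent} holds with $k_n=2\Lambda_n$.

Let $p$ be a minimizer. By Lemma~\ref{lem:key}, $\{d(u_n,p)\}$ converges and
$\sigma_ng_n\to0$. Using~\eqref{eq:V} and~\eqref{eq:Lambda}, we obtain
$d(x_n,u_n)\le\Lambda_ng_n\to0$ and
\[
 \sigma_n\bigl(f(x_n)-f(p)\bigr)
 \le\sigma_n\Lambda_ng_n^2+\sigma_ng_nd(u_n,p)\to0.
\]
Lemma~\ref{lem:res} then gives
$d(x_n,z_n)^2\le\lambda_n\bigl(f(x_n)-f(p)\bigr)\to0$. This proves~(i).

Let $X$ be locally compact. If $f$ has a minimizer, convergence follows
from~(i) as in Theorem~\ref{thm:ppa}. Conversely, let $\{z_n\}$ be bounded.
Then $\{f(x_n)\}$ is bounded below, because $f(x_n)\ge f(z_n)$. By
Lemma~\ref{lem:res} and convexity,
$f(x_{n+1})\le f(x_n)-\tau_n\slope(z_n)^2$. Hence $\slope(z_n)\to0$ along a
convergent subsequence of $\{z_n\}$, and the limit of this subsequence is a
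minimizer.
\end{proof}

\section{Divergent proximal point sequences}
\label{sec:div}

We now show that the second half of~\eqref{eq:cond} cannot be weakened.

\begin{theorem}\label{thm:div}
Let $\lambda_n>0$ and $\sigma_n=\lambda_1+\dots+\lambda_n$ satisfy
$\sum_n(\lambda_n/\sigma_n)^2=\infty$. Then there exist a complete $C^\infty$
Riemannian metric on $\R^2$, a Lipschitz function $f$ that is convex along
every geodesic and has a minimizer, and a point $x_1$, such that every
sequence starting from $x_1$ and satisfying~\eqref{eq:ppa} has
$d(x_1,x_n)\to\infty$.
\end{theorem}

In coordinates $(s,t)$, the function will be $\max\{t,0\}$ and its gradient
curves will be vertical. The $n$th step crosses a horizontal strip. Vertical
motion is slightly more expensive below a curve in this strip, and this curve
descends towards the right. The cheapest way across the strip therefore moves
to the right, and these displacements have infinite sum.

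\begin{proof}
\emph{Step 1. The parameters.}
Put $\rho_n=\lambda_n/\sigma_n$, and let $b_n$ be a small constant multiple
of $\rho_n/(\rho_1^2+\dots+\rho_n^2)$. By the Abel--Dini theorem, we can
arrange that $\sum_nb_n^2\le1/4$ and $\sum_nb_n\rho_n=\infty$. Define
\begin{gather*}
 w_n=\frac{b_n^2}{\sigma_n^2},\qquad
 U_n=\Bigl(\sum_{l\ge n}w_l\Bigr)^{-1},\qquad
 \varepsilon_n=\frac{U_nw_n}6,\\
 h_n=\frac{\lambda_n}{(1+2\varepsilon_n)U_n},\qquad
 t_n=\sum_{l\ge n}h_l,\qquad
 \ell_n=h_n\sqrt{\varepsilon_nU_n}
 =\frac{b_n\rho_n}{\sqrt6\,(1+2\varepsilon_n)}.
\end{gather*}
Then $0<\varepsilon_n<1/6$, $\ell_n\le b_n$, $\sum_n\ell_n=\infty$, and
\begin{equation}\label{eq:U}
 U_{n+1}=\frac{U_n}{1-6\varepsilon_n}\ge(1+3\varepsilon_n)^2U_n.
\end{equation}
Changing the order of summation, we get
\begin{equation}\label{eq:sum}
 \sum_n\lambda_nt_n=\sum_l\sigma_lh_l
 \le\sum_mw_m\sum_{l\le m}\sigma_l\lambda_l
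 \le\sum_m\sigma_m^2w_m\le\frac14.
\end{equation}
In particular, $t_n$ is finite and decreases to $0$. Similarly,
\[
 \sum_n(U_{n+1}-U_n)t_{n+1}^2\le\sum_lU_l(t_l^2-t_{l+1}^2)
 \le2\sum_l\lambda_lt_l<\infty.
\]
Split $U_{n+1}-U_n$ into the positive numbers
\[
 c_{n,1}=\varepsilon_nU_n,\qquad c_{n,2}=U_{n+1}-(1+\varepsilon_n)U_n,
\]
and put $m_n=c_{n,1}t_n^2+4c_{n,2}t_{n+1}^2$. Since
$m_n\le2\ell_n^2+4(U_{n+1}-U_n)t_{n+1}^2$, we have $\sum_nm_n<\infty$.

Put $\delta_0=0$, and choose $\delta_n>0$ so small that, for all $n\in\N$,
\begin{equation}\label{eq:delta1}
 \delta_n\le\min\{t_{n+1},h_n/6\},\qquad
 (1+\varepsilon_n)(h_n+\delta_{n-1})<(1+2\varepsilon_n)h_n,
\end{equation}
and
\begin{equation}\label{eq:delta2}
\begin{split}
 &\sqrt{U_n(h_n+\delta_{n-1})^2+\tfrac49\ell_n^2}+2\delta_n\sqrt{U_{n+1}}\\
 &\qquad<\frac{h_n}2\sqrt{U_n}
 +\Bigl(\frac{h_n}2-2\delta_n\Bigr)\sqrt{(1+\varepsilon_n)U_n}.
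\end{split}
\end{equation}
This is possible because each $\delta_n$ occurs in only finitely many
conditions, and because~\eqref{eq:delta2} with $\delta_{n-1}=\delta_n=0$
follows from
\[
 \sqrt{1+\tfrac49\varepsilon}\le1+\tfrac29\varepsilon
 <\tfrac12\bigl(1+\sqrt{1+\varepsilon}\bigr)\qquad(0<\varepsilon<1/6).
\]

Next choose a smooth positive function $a$ on $\R$, equal to $1$ on
$\left]-\infty,0\right]$, such that
\begin{equation}\label{eq:a}
 \int_0^\infty a=\infty,\qquad
 \int_{n-1/2}^{n+1}a\le\frac{\ell_n}{12}\quad(n\in\N).
\end{equation}
For instance, let its integral be $\ell_n/36$ over $[n,n+\frac12]$ and
$\min\{\ell_{n-1},\ell_n\}/36$ over $[n-\frac12,n]$, where $\ell_0=\ell_1$.
Finally, choose integers $K_1<K_2<\cdots$ with $K_j>j+2$ and
\begin{equation}\label{eq:K}
 \sum_{n\ge K_j}m_n\le\Bigl(\frac{\ell_j}{12}\Bigr)^2,\qquad
 \int_{j+1}^{K_j-1}a>1.
\end{equation}

\emph{Step 2. The metric and the function.}
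Fix a smooth nondecreasing function $\theta$ that equals $0$ on
$\left]-\infty,0\right]$ and $1$ on $\left[1,\infty\right[$. Put
\[
 \phi_{n,1}(s)=t_{n+1}+\frac{h_n}2
 -\Bigl(\frac{h_n}2-2\delta_n\Bigr)\theta(2s-2n-1),\qquad
 \phi_{n,2}(s)=t_{n+1}+\delta_n.
\]
Thus $\phi_{n,1}$ is constant for $s\le n+\frac12$, is nonincreasing, and
equals $t_{n+1}+2\delta_n$ for $s\ge n+1$. To make the sums below locally
finite, we cut these functions off far to the left. For $n<K_1$, put
$\zeta_n=1$ and $\psi_{n,i}=\phi_{n,i}$. For $K_j\le n<K_{j+1}$, put
\[
 \zeta_n(s)=\theta(4s-4j),\qquad
 \psi_{n,i}(s)=\theta(4s-4j-1)\,\phi_{n,i}(s).
\]
Let $\chi_{n,i}(s,t)=\theta\bigl((\psi_{n,i}(s)-t)/\delta_n\bigr)$. We give
$\R^2$ the metric $H\,ds^2+U\,dt^2$, where
\[
 H=a^2+\sum_{n,i}c_{n,i}(1-\chi_{n,i})(\psi_{n,i}')^2,\qquad
 U=U_1+\sum_{n,i}c_{n,i}\zeta_n\chi_{n,i},
\]
and the sums run over $n\in\N$ and $i\in\{1,2\}$. The terms with $n\ge K_j$
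vanish for $s\le j$, so the metric is smooth. It is complete because it
dominates the complete metric $a^2ds^2+U_1dt^2$.

If $t>0$ and $\zeta_n(s)\ne1$, then $\psi_{n,i}(s)=0$ and
$\chi_{n,i}(s,t)=0$. Thus $\zeta_n\chi_{n,i}=\chi_{n,i}$ on $\{t>0\}$. On this
set, the Hessian of the coordinate $t$ is
\begin{align*}
 \nabla^2t&=\frac1{2U}\bigl(\partial_tH\,ds^2-2\,\partial_sU\,ds\,dt
 -\partial_tU\,dt^2\bigr)\\
 &=\frac1{2U}\sum_{n,i}\frac{c_{n,i}}{\delta_n}\,
 \theta'\Bigl(\frac{\psi_{n,i}-t}{\delta_n}\Bigr)(\psi_{n,i}'\,ds-dt)^2\ge0.
\end{align*}
Put $f=\max\{t,0\}$. Along any geodesic, $f$ is continuous, nonnegative, and
convex on every interval where it is positive. Hence it is convex along every
geodesic. It is $U_1^{-1/2}$-Lipschitz, and its set of minimizers is
$\{t\le0\}$.

Consider the sets
\[
 B_n=[n-\tfrac12,n]\times[t_n,t_n+\delta_{n-1}].
\]
We claim that $P\in B_n$ and $Q\in J_{\lambda_nf}P$ imply $Q\in B_{n+1}$.
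This claim proves the theorem, since for $x_1\in B_1$ it gives
$d(x_1,x_n)\ge\int_1^{n-1/2}a\to\infty$.

\emph{Step 3. The region visited by one step.}
Fix $n$, $P$, and $Q$ as in the claim. Put $D=d(P,Q)$, and let $\gamma$ be a
geodesic from $P$ to $Q$. By~\eqref{eq:sum} and~\eqref{eq:delta1},
\[
 D^2\le2\lambda_nf(P)\le4\lambda_nt_n\le1.
\]
Also, $f\le f(P)$ along $\gamma$ by convexity. Define $\bar s$ by
$\int_{\bar s}^{n-1/2}a=1$. Then $\gamma$ lies in
\[
 W=\{(s,t):s\ge\bar s,\ t\le t_n+\delta_{n-1}\}.
\]
If $K_j\le n$, then $\bar s>j+1$ by~\eqref{eq:K}. Therefore $\zeta_k=1$ and
$\psi_{k,i}=\phi_{k,i}$ on $W$ for all $k\le n$. For $k<n$, it follows that
$\chi_{k,1}=1$ on $W$, while $\chi_{k,2}$ depends only on $t$ there and equals
$1$ for $t\le t_n$. For $k>n$, we have $\chi_{k,i}=0$ whenever
$t\ge t_{n+1}$. Consequently, the following hold on $W$.
\begin{enumerate}
\item[(a)] $U\ge U_n$ if $t\le t_n$, and $U\ge U_{n+1}$ if $t\le t_{n+1}$.
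\item[(b)] $U\le U_{n+1}$ if $t\ge t_{n+1}$; $U\le(1+\varepsilon_n)U_n$ if
$t\ge t_{n+1}+\delta_n$; and $U\le U_n$ if $t\ge\phi_{n,1}(s)$.
\item[(c)] $U=(1+\varepsilon_n)U_n$ if $s\le n+\frac12$ and
$\delta_n\le t-t_{n+1}\le h_n/2-\delta_n$.
\item[(d)] For $t\ge t_{n+1}$, the function $U$ is independent of $s$ in each
of the regions $s\le n+\frac12$ and $s\ge n+1$.
\item[(e)] For $n-\frac12\le s\le n+1$, we have $H\le\omega(s)^2$, where
\[
 \omega(s)=a(s)+\sqrt{\varepsilon_nU_n}\,|\phi_{n,1}'(s)|
 +\frac{\ell_n}3\,\theta'(4s-4n-1).
\]
\end{enumerate}
To verify~(e), note that the only terms in the sum defining $H$ that can be
nonzero in this region are the term $(n,1)$ and the terms $(k,i)$ with
$K_n\le k<K_{n+1}$. For the latter, $\phi_{k,i}$ is constant in the region.
Their sum is thus at most $16\,\theta'(4s-4n-1)^2\sum_{k\ge K_n}m_k$,
and~\eqref{eq:K} applies.

\emph{Step 4. The second coordinate of $Q$.}
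The gradient of $t$ has norm $U^{-1/2}$. Comparing $Q$ with nearby points of
$\gamma$ in the definition of the resolvent, we get
$D/\lambda_n\le U(Q)^{-1/2}$. If $t(Q)>0$, the reverse inequality follows
from Lemma~\ref{lem:res}. Thus
\begin{equation}\label{eq:euler}
 D\sqrt{U(Q)}\le\lambda_n,\quad\textrm{with equality if }t(Q)>0.
\end{equation}
If $t(Q)<t_{n+1}$, then~(a) and~\eqref{eq:U} give
\[
 D\sqrt{U(Q)}\ge h_n\sqrt{U_nU_{n+1}}\ge(1+3\varepsilon_n)U_nh_n>\lambda_n,
\]
contrary to~\eqref{eq:euler}. Hence $t(Q)\ge t_{n+1}>0$. By the minimality of
$Q$, the path $\gamma$ is a shortest path from $P$ to the line
$L=\{t=t(Q)\}$. In particular, $t\ge t(Q)$ along $\gamma$. If
$t(Q)\ge t_{n+1}+\delta_n$, we compare $\gamma$ with the vertical segment
from $P$ to $L$. By~(b) and~\eqref{eq:delta1}, this gives
\[
 D\sqrt{U(Q)}\le(1+\varepsilon_n)U_n(h_n+\delta_{n-1})<\lambda_n,
\]
again contrary to~\eqref{eq:euler}. Therefore
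$t_{n+1}\le t(Q)<t_{n+1}+\delta_n$.

\emph{Step 5. The first coordinate of $Q$.}
Put
\[
 \xi(s)=\int_s^{n+1}\omega,\qquad\Xi=\xi(s(P)),\qquad
 Y=t(P)-t_{n+1}-2\delta_n.
\]
By~\eqref{eq:a} and~\eqref{eq:delta1},
\[
 0<\Xi\le\frac{\ell_n}{12}+\frac{\ell_n}2+\frac{\ell_n}{12}=\frac23\ell_n,
 \qquad\frac23h_n\le Y\le h_n+\delta_{n-1}.
\]
Thus $Y/\Xi\ge(\varepsilon_nU_n)^{-1/2}$. We also have
$\xi(s)\ge\sqrt{\varepsilon_nU_n}\,(\phi_{n,1}(s)-t_{n+1}-2\delta_n)$ for
$s\le n+1$. It follows that the path
\[
 t=t_{n+1}+2\delta_n+\frac Y\Xi\,\xi(s)\qquad(s(P)\le s\le n+1),
\]
which starts at $P$, lies in $W\cap\{t\ge\phi_{n,1}(s)\}$. By~(b) and~(e),
its length is at most $\sqrt{U_nY^2+\Xi^2}$. Continuing vertically to $L$
adds at most $2\delta_n\sqrt{U_{n+1}}$. Hence $D$ is at most the left side
of~\eqref{eq:delta2}.

If $\gamma$ stayed in $\{s\le n+\frac12\}$, then by~(a) and~(c) its length
would be at least the right side of~\eqref{eq:delta2}. So $\gamma$ meets the
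line $s=n+\frac12$. Suppose that $s(Q)<n+\frac12$. Replace the part of
$\gamma$ after its last visit to this line by its horizontal projection onto
the line. By~(d), we obtain a strictly shorter path from $P$ to $L$, which is
impossible. The same argument with the line $s=n+1$ excludes $s(Q)>n+1$. Thus
$Q\in B_{n+1}$, as claimed.
\end{proof}

\section{Results in spaces of arbitrary diameter}
\label{sec:cor}

Combining the last two sections, we obtain our main result.

\begin{theorem}\label{thm:main}
For a sequence $\{\lambda_n\}$ of positive numbers, the following are
equivalent.
\begin{enumerate}
\item[(i)] The condition~\eqref{eq:cond} holds.
\item[(ii)] Whenever $X$ is a locally compact complete geodesic space whose
curvature is locally bounded above and $f\in\Gz(X)$ has a minimizer, every
sequence satisfying~\eqref{eq:ppa} converges to a minimizer of $f$.
\item[(iii)] The same conclusion holds whenever $X$ is a complete Riemannian
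manifold and $f\in\Gz(X)$ has a minimizer.
\item[(iv)] The same conclusion holds whenever $X$ is $\R^2$ with a complete
Riemannian metric and $f$ is a Lipschitz convex function with a minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:flow} and Theorem~\ref{thm:ppa} show that (i) implies~(ii).
Clearly (ii) implies~(iii), and (iii) implies~(iv). Assume~(iv).
Theorem~\ref{thm:div} gives the second half of~\eqref{eq:cond}. Suppose that
$\sum_n\lambda_n<\infty$. Take the Euclidean plane, $f(x)=\lVert x\rVert$,
and $\lVert x_1\rVert>\sum_n\lambda_n$. Then
$\lVert x_{n+1}\rVert=\lVert x_n\rVert-\lambda_n$, so $\{x_n\}$ does not tend
to the minimizer. This proves the first half of~\eqref{eq:cond}.
\end{proof}

We next return to the resolvent~\eqref{eq:R}. Put $\varphi(t)=\tan t\sin t$.
On $\left[0,\pi/2\right[$ we have $\varphi'(t)\ge2t$ and $\varphi(t)\ge t^2$,
and on $[0,1]$ we have $\varphi(t)\le2t^2$. Below, $R_{\lambda f}x$ denotes
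any minimizer in~\eqref{eq:R}. One exists if $x\in\dom f$ and $X$ is a
locally compact complete geodesic space. The following elementary relation
between the two resolvents lets us apply Theorem~\ref{thm:mann}.

\begin{lemma}\label{lem:RJ}
Let $X$ be a geodesic $\CAT(1)$ space, $f\in\Gz(X)$, $z=R_{\lambda f}x$, and
$D=d(x,z)$. Put $\mu=\lambda D/\varphi'(D)$, with $\mu=\lambda/2$ if $D=0$.
If $X$ is admissible or $f(x)-\inf f\le\pi^2/(4\lambda)$, then
$z\in J_{\mu f}x$.
\end{lemma}

\begin{proof}
Let $y\in\dom f$ satisfy $d(x,y)<\pi/2$. The function
$t\mapsto d(x,ty\oplus(1-t)z)^2/2$ is convex on $[0,1]$. Let $q$ be its right
derivative at $0$. Since $\varphi(r)$ is a smooth function of $r^2/2$, the
minimality of $z$ gives
\[
 f(z)-f(y)\le\frac q\mu\le\frac{d(x,y)^2-D^2}{2\mu}.
\]
This settles the admissible case. In the other case, let $d(x,y)\ge\pi/2$.
Since $\mu\le\lambda/2$, we have
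\[
 f(y)+\frac{d(x,y)^2}{2\mu}\ge\inf f+\frac{\pi^2}{4\lambda}\ge f(x)
 \ge f(z)+\frac{D^2}{2\mu},
\]
where the last inequality is the preceding one with $x$ in place of $y$.
\end{proof}

For bounded step sizes and initial points in $\dom f$, we can now replace
admissibility in Theorem~\ref{thm:KK} by local compactness.

\begin{corollary}\label{cor:KK}
Let $X$ be a locally compact complete geodesic $\CAT(1)$ space of arbitrary
diameter, and let $f\in\Gz(X)$ have a minimizer. Let
$\alpha_n\in\left[0,1\right[$ and $\lambda_n>0$ satisfy
$\sup_n\lambda_n<\infty$ and $\sum_n(1-\alpha_n)\lambda_n=\infty$. Then every
sequence satisfying~\eqref{eq:KK} with $x_1\in\dom f$ converges to a
minimizer of $f$.
\end{corollary}

\begin{proof}
Let $p$ be a minimizer, and assume that $f(p)=0$. Define $\tau_n$ and
$\sigma_n$ as in Theorem~\ref{thm:mann}. Put $z_n=R_{\lambda_nf}x_n$,
$D_n=d(x_n,z_n)$, and $A_n=f(x_n)-f(z_n)$. Then $A_n\ge D_n^2/\lambda_n$ and
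$f(x_{n+1})\le f(x_n)-(1-\alpha_n)A_n$. Hence
$\sum_n(1-\alpha_n)A_n\le f(x_1)$, and the Cauchy--Schwarz inequality gives
$d(x_1,x_n)^2\le\sigma_nf(x_1)$. Thus $d(x_n,p)^2\le K(1+\sigma_n)$ for some
$K>0$.

Suppose that $\gamma=\lim_nf(x_n)>0$. Put $r_n=c\lambda_n/(1+\sigma_n)$,
where $c>0$ is so small that $r_n\le1$ and $r_nd(x_n,p)\le1$ for all $n$, and
$4cK\le\gamma$. Comparing $z_n$ with $r_np\oplus(1-r_n)x_n$, we get
\[
 A_n\ge r_n\gamma-\frac{2r_n^2d(x_n,p)^2}{\lambda_n}\ge\frac{r_n\gamma}2.
\]
Then $\sum_n\tau_n/(1+\sigma_n)<\infty$, contrary to the Abel--Dini theorem.

Therefore $f(x_n)\to0$ and $D_n\to0$. By Lemma~\ref{lem:RJ}, we have
$z_n\in J_{\mu_nf}x_n$ for all large $n$, where $\mu_n/\lambda_n\to1/2$.
Theorem~\ref{thm:mann} applies to a tail of the sequence and gives the
conclusion.
\end{proof}

Our last application concerns a space that need not be locally compact. Let
$\mathcal P_2(\mathsf H)$ be the quadratic Wasserstein space over a separable
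Hilbert space $\mathsf H$. Naldi and Savar\'e~\cite[Sections~3--5]{NS}
introduced a weak topology on it with the following properties. Bounded
sequences have weakly convergent subsequences, every element of
$\Gz(\mathcal P_2(\mathsf H))$ is sequentially weakly lower semicontinuous,
and
\begin{equation}\label{eq:opial}
 d(p,q)^2+\liminf_{n\to\infty}d(x_n,p)^2\le\liminf_{n\to\infty}d(x_n,q)^2
\end{equation}
for all $q$ whenever $x_n\to p$ weakly. In their convergence theorem for the
proximal point algorithm, convexity along generalized geodesics can now be
replaced by the existence of the gradient flow.

\begin{corollary}\label{cor:W}
Let $f\in\Gz(\mathcal P_2(\mathsf H))$ have a gradient flow and a minimizer,
and let $\{\lambda_n\}$ satisfy~\eqref{eq:cond}. Then every sequence
satisfying~\eqref{eq:ppa} converges weakly to a minimizer of $f$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:ppa}(i), the sequence is bounded and $f(x_n)\to\min f$.
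Let $p$ and $q$ be weak limits of subsequences. Both are minimizers, so
$\{d(x_n,p)\}$ and $\{d(x_n,q)\}$ converge. Applying~\eqref{eq:opial} to the
two subsequences and adding, we get $p=q$. Since every subsequence has a
weakly convergent subsequence, the conclusion follows.
\end{proof}

\section*{Concluding remarks}

By Theorem~\ref{thm:main}, in locally compact spaces the global curvature and
diameter assumptions of the earlier theory are needed for the convergence
of~\eqref{eq:ppa} only when the relative step sizes
$\lambda_n/(\lambda_1+\dots+\lambda_n)$ fail to be square summable.

Three questions are not settled here. First, the surface in
Theorem~\ref{thm:div} depends on $\{\lambda_n\}$, and we claim no uniform
curvature bound for it. The exact condition on the step sizes within the
smaller class of $\CAT(1)$ spaces of arbitrary diameter may therefore be
weaker than~\eqref{eq:cond}. Second, we have shown~\eqref{eq:cond-mann} to be
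necessary only when $\alpha_n=0$ and $\{\lambda_n\}$ is nondecreasing. Third,
we have not treated the Halpern-type algorithm of~\cite{KK2}. Its limit is
described by a metric projection, which need not be single-valued in the
present setting.

\end{document}
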